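# Limits of Divergence Estimation from Nearest Neighbor Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kullback-Leibler divergence is a weighted integral of asymptotic nearest neighbor error rates over the class prior. We ask what finitely many such rates reveal about other divergences. A procedure may request $m$ exact asymptotic error rates of majority votes with at most $k$ neighbors, choosing priors and numbers of neighbors adaptively and at random. We prove that its best worst-case accuracy for the two-class Bayes error at equal priors, or equivalently for the variational divergence, has order $1/\sqrt{m(m+k)}$. For $k=1$ the best accuracy for the Bayes error is $(\beta+o(1))/(2m)$, where $\beta$ is Bernstein's constant. As an application we show that, for $k=1$ and likelihood ratios in a fixed interval $[1/T,T]$, an $f$-divergence can be recovered at a geometric rate if and only if $f$ is analytic on that interval.

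## 1. Introduction

This paper concerns the use of classifiers to measure how far apart two distributions $P$ and $Q$ are. The most direct measure is the Bayes error. A nearest neighbor (NN) rule with a fixed number of neighbors does not in general attain it, even with unlimited data. However, one can change the class prior $\pi$ by subsampling and run the rule again. García-García et al. (2011) showed that the resulting curve $\mathbb L^{(1)}(\pi)$ of asymptotic 1-NN errors gives the Kullback-Leibler (KL) divergence exactly:

$$\mathbb I_{KL}(P,Q)=\frac12\int_0^1\frac{2\pi(1-\pi)-\mathbb L^{(1)}(\pi)}{\pi^2(1-\pi)}\,d\pi .$$

They evaluate this integral on a uniform grid and suggest importance sampling as a refinement.

It is natural to ask how far this method can be taken. How many priors do other $f$-divergences need, starting with the Bayes error itself? Does it help to choose each prior after seeing the earlier errors, to choose it at random, or to use more neighbors?

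Earlier work on NN errors and the Bayes error mostly keeps the prior fixed. Cover & Hart (1967) bound the Bayes error by one NN error. Devroye (1981) shows that one $k$-NN error is within order $1/\sqrt k$ of it. Devijver (1979) and Wisler et al. (2018) use further neighbor statistics, all of which are averages of polynomials in the posterior. Guntuboyina et al. (2014) reduce sharp inequalities between finitely many $f$-divergences to finite-dimensional optimization. We know of no earlier lower bound on the achievable accuracy that lets the priors vary. Here a bound on the degree of a polynomial does not suffice, because the whole curve $\mathbb L^{(1)}$ already determines the Bayes error.

Let $e(m,k)$ be the best worst-case accuracy for the Bayes error at equal priors, given $m$ exact asymptotic error rates with at most $k$ neighbors each. We prove that

$$\frac{c}{\sqrt{m(m+k)}}\le e(m,k)\le\frac{1}{\sqrt{m(m+k)}},\qquad \lim_{m\to\infty}m\,e(m,1)=\frac\beta2=0.1400\ldots$$

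with an absolute constant $c>0$. The upper bounds use fixed linear combinations (Sec. 2). The lower bounds allow adaptive and random queries and arbitrary post-processing (Sec. 4). Their main ingredient is that a combination of $m$ NN error functions is, up to a simple factor, the Laplace transform of a function with $O(m)$ sign changes, however large $k$ is. Finally we treat general $f$-divergences for $k=1$ and bounded likelihood ratios (Sec. 5).

### Notation and definitions

Let $p,q$ be densities of $P,Q$, and let $\mu$ be the law of $x=(p-q)/(p+q)$ under $(P+Q)/2$. It is a probability measure on $[-1,1]$ with mean zero, and we call such measures *admissible*. Every admissible $\mu$ arises, from $dP=(1+x)d\mu$ and $dQ=(1-x)d\mu$. Our lower bounds use only finitely supported $\mu$. Spreading each atom over its own interval realizes these by piecewise constant densities on the line.

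We write $\mu(F)=\int F\,d\mu$. The Bayes error at equal priors is $\frac12-\frac12\mu(|x|)$, and the variational divergence is $2\mu(|x|)$. If $P$ and $Q$ are mutually absolutely continuous, then

$$\mathbb I_f(P,Q)=\mu(F),\qquad F(x)=(1-x)f\!\left(\frac{1+x}{1-x}\right).\tag{1}$$

Numbers of neighbors are always odd. Put

$$B_k(\eta)=\Pr[\mathrm{Bin}(k,\eta)>k/2],\qquad \varphi_k(\eta)=\eta+(1-2\eta)B_k(\eta).$$

The asymptotic error of the $k$-NN rule in Euclidean space is the mean of $\varphi_k$ at the posterior (Devroye et al., 1996, Chap. 5). For $\pi\in(0,1)$ and $a=2\pi-1$, this reads

$$\mathbb L^{(k)}(\pi)=\mu(\psi_{k,\pi}),\qquad \psi_{k,\pi}(x)=(1+ax)\,\varphi_k\!\left(\frac{\pi(1+x)}{1+ax}\right).\tag{2}$$

**Definition** An $(m,k)$-*procedure* makes $m$ queries $(k_i,\pi_i)$ with $k_i\le k$, receives the numbers $\mu(\psi_{k_i,\pi_i})$, and outputs a real number. Each query and the output are measurable functions of the earlier answers and an independent random seed, defined for all real answers. Its *error* for a target is the supremum over $\mu$ of the expected absolute difference between output and target. We write $e(m,k)$ for the infimum of this error when the target is $\frac12-\frac12\mu(|x|)$.

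The *query space* of a run is the span of $1$, $x$ and the $m$ functions $\psi_{k_i,\pi_i}$. The answers determine $\mu(\Phi)$ for every $\Phi$ in this space. We denote by $E_D(F;s)$ the error of best uniform approximation of $F$ on $[-s,s]$ by polynomials of degree at most $D$.

## 2. NN errors and polynomial approximation

We start with the upper bounds. If a fixed query space contains a function $\Phi$ within $\varepsilon$ of $F$ on the support of $\mu$, then reporting $\mu(\Phi)$ recovers $\mu(F)$ within $\varepsilon$.

For $k=1$, Eq. (2) gives

$$\psi_{1,\pi}(x)=2\pi(1-\pi)\frac{1-x^2}{1+ax}.$$

Every function in a query space therefore has the form

$$\Phi(x)=\frac{R(x)}{\prod_{i=1}^m(1+a_ix)},\qquad \deg R\le m+1.\tag{3}$$

If the $a_i$ are distinct and nonzero, the queries have distinct poles. The query space then has dimension $m+2$, so it contains every function (3). Letting all $a_i$ tend to zero with $R$ fixed gives the following result.

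**Theorem 2.1** (Varying the prior). *Let $0<\rho\le1$ and let $F$ be continuous on $[-\rho,\rho]$. Over admissible $\mu$ supported there, the infimum error of $(m,1)$-procedures for $\mu(F)$ is at most $E_{m+1}(F;\rho)$.*

When $m$ is small compared with $k$, we vary the number of neighbors instead.

**Theorem 2.2** (Explicit upper bounds). *If $m\le(k+1)/2$, then $e(m,k)\le(8m(k+2))^{-1/2}$. For every $m$, $e(m,1)\le1/(2m)$.*

*Proof.* Let $k=2n-1$. Put $A_0=0$ and $A_j=1-2\psi_{2j-1,1/2}$ for $j\ge1$. Adding two votes to a majority gives

$$B_{2j+1}-B_{2j-1}=\binom{2j-1}{j}(\eta(1-\eta))^j(2\eta-1).$$

Together with $A_1=x^2$, this yields

$$A_{j+1}-A_j=c_jx^2(1-x^2)^j,\qquad c_j=4^{-j}\binom{2j}{j},\quad j\ge0.\tag{4}$$

Let $\kappa$ be the multiple of Lebesgue measure on $(0,\infty)$ with $\int(1+v^2)^{-1}d\kappa=1$. Then $\int x^2(x^2+v^2)^{-1}d\kappa=|x|$, and Wallis' integral gives $\int(1+v^2)^{-j-1}d\kappa=c_j$. For a polynomial $R$ with $R(0)=1$ and only positive roots, define

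$$\Delta[R](x)=\int\frac{x^2}{x^2+v^2}\,\frac{R(x^2)}{R(-v^2)}\,d\kappa(v).$$

Since $R(-v^2)\ge1$, we have $|\Delta[R](x)|\le|xR(x^2)|$. Also $\Delta[1]=|x|$, and $\Delta[(1-y)^j]-\Delta[(1-y)^{j+1}]$ equals the right side of (4). Hence $\Delta[(1-y)^j]=|x|-A_j$.

Let $\ell=n-m+1$ and $R(y)=(1-y)^\ell R_0(y)$, with $\deg R_0=m-1$. Because $x^2+v^2$ divides $R_0(x^2)-R_0(-v^2)$, the difference $\Delta[R]-\Delta[(1-y)^\ell]$ is $x^2(1-x^2)^\ell$ times a polynomial in $x^2$ of degree at most $m-2$. It is zero if $m=1$. By (4),

$$|x|-\Delta[R]\in\operatorname{span}\{A_\ell,\dots,A_n\},$$

and this span requires $m$ queries.

Choose $R$ so that $Y(x)=xR(x^2)$ is proportional to the derivative of order $2m-1$ of $(1-x^2)^{n+m}$. By Rolle's theorem this derivative is $(1-x^2)^\ell$ times an odd polynomial of degree $2m-1$ with simple real roots. So $R$ has the required form, and $Y(0)=0$, $Y'(0)=1$. Differentiating $2m$ times the first-order equation satisfied by $(1-x^2)^{n+m}$ gives

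$$(1-x^2)Y''+2(n-m)xY'+\Lambda Y=0,\qquad\Lambda=2m(k+2).$$

As in Sonin's classical argument,

$$\big(\Lambda Y^2+(1-x^2)Y'^2\big)'=-(4(n-m)+2)\,xY'^2\le0\quad\text{on }[0,1].$$

Thus $|\Delta[R]|\le|Y|\le\Lambda^{-1/2}$ on $[-1,1]$. The error for the Bayes error is half of this, which proves the first claim.

For the second claim, use the construction with both $n$ and $m$ replaced by $j=\lceil m/2\rceil$. It gives a polynomial of degree at most $2j\le m+1$ within $1/(2j)\le1/m$ of $|x|$. Now apply Thm. 2.1. ∎

## 3. Background on approximation and sign changes

Here we collect the classical facts that the lower bounds need. The first two can be found in DeVore & Lorentz (1993, Chaps. 3 and 7).

**Duality.** For continuous $F$ there is a finitely supported signed measure $\nu$ on $[-s,s]$, of total variation at most one, that annihilates polynomials of degree at most $D$ and satisfies $\nu(F)=E_D(F;s)$. We call it a *dual measure*. It satisfies $|\nu(\Phi)|\le E_D(\Phi;s)$ for every continuous $\Phi$.

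Averaging $|\nu|$ with its reflection, and putting any missing mass at zero, gives an admissible $\mu_0\ge|\nu|/2$. If $F$ is even we may take $\nu$ even, and then $\mu_0\ge|\nu|$.

**Analytic functions.** Let $\mathcal E(s,\tau)$ be the filled ellipse with foci $\pm s$ and semi-axes $s\cosh\tau$ and $s\sinh\tau$. If $\Phi$ is analytic on it, then

$$E_D(\Phi;s)\le\frac{2e^{-\tau D}}{e^\tau-1}\max_{\mathcal E(s,\tau)}|\Phi|.\tag{5}$$

Conversely, if $E_D(F;s)$ decays geometrically, then $F$ extends analytically to a neighborhood of $[-s,s]$.

**Bernstein's constant.** The limit $\beta=\lim_D D\,E_D(|x|;1)$ exists (Bernstein, 1914) and equals $0.28016\ldots$ (Varga & Carpenter, 1985). In particular, $E_D(|x|;s)\ge c_0s/D$ for all $D\ge1$, with an absolute $c_0>0$.

**Sign changes.** A function or signed measure has *at most $S$ sign changes* if its domain splits into at most $S+1$ intervals, possibly single points, on each of which it is nonnegative or nonpositive. Adding a point mass creates at most two further sign changes.

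The kernels $e^{-j|u-b|}$ with $j>0$, and $\exp(-ue^{2b})$ with $u>0$, are totally positive, the second after reversing the order of $u$. They are therefore variation diminishing (Karlin, 1968). That is, an absolutely convergent integral of either kernel against $dH(b)$ has, as a function of $u$, no more sign changes than $H$.

## 4. Lower bounds

Dual measures for $|x|$ are a standard source of lower bounds in functional estimation (Lepski et al., 1999; Cai & Low, 2011). In our setting they are not enough. The functions (2) are not polynomials, so an exact answer can detect a perturbation by $\nu$. We first show that it suffices for this effect to be very small, and then prove that it is.

### 4.1. Hiding a perturbation from adaptive queries

We mask the perturbation by random changes of $\mu$ on a finite grid. The use of Gaussian priors against adaptive linear measurements is familiar from information-based complexity (Traub et al., 1988).

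**Lemma 4.1** (Masking). *Let $X\subset[-1,1]$ be a symmetric set of $N$ points. Let $\mu_0$ be admissible and finitely supported, and let $\nu$ satisfy $|\nu|\le\mu_0$ and $\nu(1)=\nu(x)=0$. Fix a procedure and $\varepsilon>0$, and suppose that*

$$|\nu(\Phi)|\le\varepsilon\max_X|\Phi|\tag{6}$$

*for all $\Phi$ in every query space it can produce. If $|F|\le A$ on $X\cup\operatorname{supp}\mu_0$, then its error for $\mu(F)$, over admissible $\mu$ supported on that set, is at least*

$$|\nu(F)|-5AN^3\varepsilon^{1/4}.$$

*Proof.* Since $|\nu(F)|\le A$, we may assume $\varepsilon<1$. We may also clip the output to $[-A,A]$. Put $\alpha=\varepsilon^{1/4}$ and $\sigma=\varepsilon^{3/4}$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^X$ onto the orthogonal complement of the affine functions. Let $Z$ be a standard Gaussian vector in the range of $\Pi$, viewed as a signed measure on $X$. With $U$ uniform on $X$ and an independent uniform sign $\theta$, set

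$$\bar\mu=(1-\alpha)\mu_0+\alpha U,\qquad \mu_\theta=\bar\mu+\theta(1-\alpha)\nu,\qquad\mu=\mu_\theta+\sigma Z.$$

Each $\mu_\theta$ is admissible. The signed measure $\mu$ has mass one and mean zero, and it is nonnegative if $\sigma\|Z\|_2\le\alpha/N$. By Markov's inequality, it fails to be admissible with probability at most $N^3\sigma^2/\alpha^2=N^3\varepsilon$. We answer the queries by (2) in either case.

Subtracting an affine function from $\Phi$ in (6) gives

$$|\nu(\Phi)|\le\varepsilon\|\Pi\Phi\|_2.\tag{7}$$

Fix the seed and apply Gram-Schmidt to the queries as they arrive. This yields functions $\Phi_i$, each determined by the earlier answers, whose projections $\Pi\Phi_i$ are orthonormal or zero. The numbers $\xi_i=(\mu-\bar\mu)(\Phi_i)/\sigma$ determine the answers.

If $\Pi\Phi_i=0$, then $\nu(\Phi_i)=0$ by (7), so $\xi_i=0$. Otherwise, condition on $\theta$ and the past. The component of $Z$ orthogonal to the earlier directions is still standard Gaussian. Hence $\xi_i$ is normal with mean $\theta(1-\alpha)\nu(\Phi_i)/\sigma$ and variance one.

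Applying (7) to $\sum_i\nu(\Phi_i)\Phi_i$ shows that $\sum_i\nu(\Phi_i)^2\le\varepsilon^2$ on every run. By the chain rule, the KL divergence between the laws of $(\xi_i)$ under $\theta=1$ and $\theta=-1$ is at most $2\varepsilon^2/\sigma^2$. By Pinsker's inequality, the probabilities they give to any event differ by at most $\varepsilon/\sigma=\alpha$.

The two values $\mu_{\pm1}(F)$ differ by $2(1-\alpha)|\nu(F)|$. Le Cam's two-point bound therefore shows that the output $\widehat F$ satisfies

$$\mathbb E|\widehat F-\mu_\theta(F)|\ge(1-\alpha)^2|\nu(F)|\ge|\nu(F)|-2A\alpha .$$

Discarding inadmissible $\mu$ costs at most $2AN^3\varepsilon$. Replacing $\mu_\theta(F)$ by $\mu(F)$ costs at most $\sigma\mathbb E|Z(F)|\le\sigma A\sqrt N$. The three losses sum to at most $5AN^3\varepsilon^{1/4}$. ∎

### 4.2. Connecting NN errors and Laplace transforms

A function in a query space is rational, but its degree can be as large as about $mk$. The next lemma gives a measure of complexity that does not grow with $k$.

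**Lemma 4.2** (Few sign changes). *Let $\Phi$ lie in a query space of an $(m,k)$-procedure. Put $t=(1+x)/(1-x)$, $g(t)=\Phi(x)/(1-x)$ and $J=(k+3)/2$. There is a function $h$ with at most $4m+4$ sign changes such that*

$$g(t)=t^J\int_0^\infty e^{-\lambda t}h(\lambda)\,d\lambda\qquad(\operatorname{Re}t>0),$$

*and the integral converges absolutely.*

*Proof.* Write $(1-\pi_i)/\pi_i=e^{2b_i}$. By (2), $g$ is a linear combination of $1$, $t$ and

$$g_i(t)=(t+e^{2b_i})\,\varphi_{k_i}(\eta_i),\qquad\eta_i=\frac{t}{t+e^{2b_i}}.$$

Here $g_i''=e^{4b_i}\varphi_{k_i}''(\eta_i)/(t+e^{2b_i})^3$. With $w=\eta(1-\eta)$, the derivative $B_{2n-1}'$ is a constant multiple of $w^{n-1}$. Hence $\varphi_{2n-1}''$ is a constant multiple of $(n-1)w^{n-2}-4nw^{n-1}$.

Put $t=e^{2u}$ and $G(u)=e^{-u}g(e^{2u})$. Then $G''-G=4t^{3/2}g''(t)$, and $\eta_i(1-\eta_i)=\frac14\operatorname{sech}^2(u-b_i)$. So the $i$-th query contributes to $G''-G$ a combination of $\operatorname{sech}^{k_i}(u-b_i)$ and $\operatorname{sech}^{k_i+2}(u-b_i)$. With $K=k+2$, we obtain

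$$G''-G=\sum_{j=1,3,\dots,K}\operatorname{sech}^j*H_j,$$

where the signed measures $H_j$ consist of at most $2m$ atoms in total.

We now bring all terms to the same exponent. The identity $(j^2-\partial_u^2)\operatorname{sech}^j=j(j+1)\operatorname{sech}^{j+2}$ gives

$$\operatorname{sech}^j=\operatorname{sech}^{j+2}*\tfrac{j+1}{2}e^{-j|\cdot|}.$$

Define finite signed measures by

$$H^{(1)}=H_1,\qquad H^{(j+2)}=\tfrac{j+1}{2}e^{-j|\cdot|}*H^{(j)}+H_{j+2}.$$

Then $G''-G=\operatorname{sech}^K*H^{(K)}$. The convolutions create no sign changes, and each atom creates at most two. So $H^{(K)}$ has at most $4m$.

Since $K\ge3$, convolution with $\operatorname{sech}^K$ multiplies $e^{\pm u}$ by a finite positive constant. Solving the differential equation thus gives $G=\operatorname{sech}^K*h_0$, where

$$h_0(b)=-\tfrac12\big(e^{-|\cdot|}*H^{(K)}\big)(b)+\gamma_+e^b+\gamma_-e^{-b}$$

for some real $\gamma_\pm$. On any bounded interval, the last two terms equal the convolution of $e^{-|\cdot|}$ with two atoms at the endpoints. Therefore $h_0$ has at most $4m+4$ sign changes. Also $h_0(b)=O(e^{|b|})$.

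Finally,

$$\operatorname{sech}^K(u-b)=\frac{(2e^b)^Kt^{K/2}}{(t+e^{2b})^K}=\frac{(2e^b)^Kt^{K/2}}{(K-1)!}\int_0^\infty\lambda^{K-1}e^{-\lambda(t+e^{2b})}d\lambda .$$

Since $g=t^{1/2}G$, the representation holds for $t>0$ with

$$h(\lambda)=\frac{2^K\lambda^{K-1}}{(K-1)!}\int\exp(-\lambda e^{2b})\,e^{Kb}h_0(b)\,db .$$

This function has no more sign changes than $h_0$. Absolute convergence follows from $\operatorname{sech}^K*|h_0|<\infty$, and analytic continuation extends the formula to $\operatorname{Re}t>0$. ∎

Sums of few exponentials obey inequalities that do not depend on their exponents (Borwein & Erdélyi, 1995). We need a statement of this type in which sign changes replace the number of terms.

**Lemma 4.3** (Control by a grid). *Let the real function $h$ have at most $S\ge1$ sign changes, and let $L(z)=\int e^{\lambda z}h(\lambda)d\lambda$ converge absolutely for $|\operatorname{Re}z|\le r$. Let $z_0,\dots,z_{4S}$ be equally spaced from $-r$ to $r$. Then for all complex $|z|\le r/2$,*

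$$|L(z)|\le2^{14S}\max_j|L(z_j)|.$$

*Proof.* Put $\delta=r/(4S)$, $y=\tanh\delta\lambda$ and $\zeta=z/(2\delta)$, so that $|\zeta|\le S$. Then

$$e^{\lambda z}=\chi(y)\cosh^{4S}\delta\lambda,\qquad\chi(y)=(1+y)^{2S+\zeta}(1-y)^{2S-\zeta}.$$

Both exponents have real part at least $S$ and modulus at most $3S$. Their binomial coefficients of order at most $S$ are therefore bounded by $2^{4S}$. Leibniz's rule gives

$$|\chi^{(j)}(y)|/j!\le M:=(S+1)2^{12S}\qquad(|y|<1,\ j\le S).$$

By the Hermite-Genocchi formula, $M$ also bounds all divided differences of $\chi$ of order at most $S$.

Choose $\lambda_1,\dots,\lambda_n$ with $n\le S$ so that $h(\lambda)\prod_i(\lambda-\lambda_i)$ has one sign. Put $y_i=\tanh\delta\lambda_i$ and $\omega_j(y)=\prod_{i\le j}(y-y_i)$. Newton's interpolation formula reads

$$\chi(y)=\sum_{j<n}\chi[y_1,\dots,y_{j+1}]\,\omega_j(y)+\chi[y_1,\dots,y_n,y]\,\omega_n(y).$$

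Only the last coefficient depends on $y$, and $\omega_n(y)h(\lambda)$ has one sign. Consequently

$$|L(z)|\le M\sum_{j=0}^n\left|\int\omega_j(y)\cosh^{4S}(\delta\lambda)\,h(\lambda)\,d\lambda\right|.$$

The function $\omega_j(y)\cosh^{4S}\delta\lambda$ is a product of $4S$ factors, each equal to $\cosh\delta\lambda$ or to $\sinh\delta\lambda-y_i\cosh\delta\lambda$. Every factor is a combination of $e^{\pm\delta\lambda}$ whose coefficients have total modulus one. Each integral is thus a combination of the grid values of $L$, with coefficients of total modulus at most one. The claim follows from $(S+1)M\le2^{14S}$. ∎

### 4.3. The optimal rate for the Bayes error

We can now prove the main result. For large $k$ the kernels $\operatorname{sech}^k$ resemble Gaussians of width $k^{-1/2}$. The factor $\sqrt{mk}$ below accordingly parallels the $\sqrt m$ in Erdélyi's (2006) Bernstein inequality for $m$ shifted Gaussians of a common width.

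**Theorem 4.4** (Optimal rate). *There is an absolute constant $c>0$ such that, for all $m\ge1$ and all odd $k\ge1$,*

$$\frac{c}{\sqrt{m(m+k)}}\le e(m,k)\le\frac1{\sqrt{m(m+k)}}.$$

*The lower bound holds even if $1/2\le dP/dQ\le2$ is known in advance.*

*Proof.* For $m\le(k+1)/2$, the upper bound follows from the first claim of Thm. 2.2. Otherwise $m(m+k)\le3m^2$, and it follows from the second.

For the lower bound, take $\Phi,g,h,J$ as in Lemma 4.2. Put $S=4m+4$ and $r=\min\{1/2,\sqrt{m/J}\}$. Then

$$g(1+z)=(1+z)^Je^{-Jz}L(z),\qquad L(z)=\int_0^\infty e^{(J-\lambda)z}e^{-\lambda}h(\lambda)\,d\lambda .$$

After the substitution $\lambda\mapsto J-\lambda$, Lemma 4.3 applies to $L$. For $|z|\le r$ we have $J|\log(1+z)-z|\le Jr^2\le m$. Therefore

$$\max_{|z|\le r/2}|g(1+z)|\le e^{2m}2^{14S}\max_j|g(1+z_j)|.$$

Let $X=\{\pm z_j/(2+z_j)\}$. This set depends only on $m$ and $k$, lies in $[-2r/3,2r/3]$, and has $N\le32m+34$ points. For complex $|x|\le r/5$ we have $|t-1|\le r/2$. Returning to $\Phi=(1-x)g$, we get

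$$\max_{|x|\le r/5}|\Phi(x)|\le C_1^m\max_X|\Phi|$$

with an absolute constant $C_1$.

Let $\nu$ be an even dual measure of degree $D\ge1$ for $|x|$ on $[-r/10,r/10]$. The ellipse $\mathcal E(r/10,\log2)$ lies in the disc $|x|\le r/5$. By (5), condition (6) holds with $\varepsilon=2^{1-D}C_1^m$. Lemma 4.1, with $A=r$, bounds the error for $\mu(|x|)$ from below by

$$r\left(\frac{c_0}{10D}-5(32m+34)^3\big(2^{1-D}C_1^m\big)^{1/4}\right).$$

Take $D=C_2m$ with a sufficiently large absolute integer $C_2$. The second term is then at most half the first, for every $m\ge1$. So $e(m,k)$ is at least a constant times $r/m$. Since $J\le2k$,

$$\frac rm\ge\frac1{2\sqrt{m(m+k)}}.$$

All the measures used are supported in $[-1/3,1/3]$, which means $1/2\le dP/dQ\le2$. ∎

### 4.4. A worked-out example: the 1-NN rule

For the rule used by García-García et al. (2011) we can also find the constant. We replace the two preceding lemmas by a Bernstein-Walsh estimate for the rational functions (3).

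**Lemma 4.5** (Growth off the real line). *Fix $0<\rho<1$ and let $\|\cdot\|$ be the maximum norm on $[-\rho,\rho]$. There are positive constants $C,\tau_0$ and $s\le\rho/2$, depending only on $\rho$, such that every function (3) with all $a_i\in(-1,1)$ has the following properties.*

*(a) For $0<\tau\le\tau_0$, it is analytic on $\mathcal E(\rho,\tau)$ and bounded there by $e^{Cm\tau}\|\Phi\|$.*

*(b) $\|\Phi\|\le2\max_X|\Phi|$ for a symmetric grid $X\subset[-\rho,\rho]$ of $O_\rho(m^2)$ points that depends only on $\rho$ and $m$.*

*(c) For $|z|\le2s$,*

$$|\Phi(z)|\le\|\Phi\|\,e^{\Omega|\operatorname{Im}z|/\rho^2},\qquad\Omega=1+\sum_{i=1}^m\sqrt{1-\rho^2a_i^2}\le m+1.$$

*Proof.* Write $z=\rho(w+1/w)/2$ with $|w|\le1$. Define $d_i\in(-1,1)$ by $2d_i/(1+d_i^2)=\rho a_i$, and put $d_0=0$. Then

$$1+a_iz=\frac{(1+d_iw)(w+d_i)}{(1+d_i^2)\,w}.$$

It follows that $\Phi(z)\prod_{i=0}^m(w+d_i)/(1+d_iw)$ is analytic in the closed unit disc. The maximum principle and the identity $|1+dw|^2-|w+d|^2=(1-d^2)(1-|w|^2)$ give

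$$|\Phi(z)|\le\|\Phi\|\exp\left(\frac{1-|w|^2}{2}\sum_{i=0}^m\frac{1-d_i^2}{|w+d_i|^2}\right).\tag{8}$$

The $|d_i|$ are bounded away from one in terms of $\rho$ alone, and $\mathcal E(\rho,\tau)$ corresponds to $e^{-\tau}\le|w|\le1$. This proves (a).

The ellipse contains all points within $\rho\tau^2/2$ of $[-\rho,\rho]$. Taking $\tau=\tau_0/m$, Cauchy's estimate gives $\|\Phi'\|\le O_\rho(m^2)\|\Phi\|$. So (b) holds for an equally spaced grid.

For (c), note that

$$\frac{1-|w|^2}{2}=\frac{|\operatorname{Im}z|\,|w|^2}{\rho\,|\operatorname{Im}w|}.$$

As $z\to0$, the point $w$ approaches one of $\pm\mathrm i$. Hence $|w|^2/|\operatorname{Im}w|\to1$, and $|w+d_i|^2/(1+d_i^2)\to1$ uniformly in $d_i$. Moreover $(1-d_i^2)/(1+d_i^2)=\sqrt{1-\rho^2a_i^2}$. For small $s$, the exponent in (8) is therefore at most $\Omega|\operatorname{Im}z|/\rho^2$. ∎

**Theorem 4.6** (Sharp constant). $\displaystyle\lim_{m\to\infty}m\,e(m,1)=\beta/2$.

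*Proof.* Thm. 2.1 gives $e(m,1)\le\frac12E_{m+1}(|x|;1)$, so the upper limit is at most $\beta/2$.

Fix $\rho<1$, and take $s$ and $X$ from Lemma 4.5. Choose $\tau>0$ with $\cosh\tau\le2$ and $\sinh\tau\le\tau/\rho$. Let $\nu$ be an even dual measure for $|x|$ on $[-s,s]$, of degree $D=\lceil(m+1)s/\rho^4\rceil$. By (5) and parts (b) and (c), condition (6) holds with

$$\varepsilon=\frac4{e^\tau-1}\exp\left(-\tau D+\frac{(m+1)s\tau}{\rho^3}\right).$$

This decays geometrically in $m$, while $X$ has polynomial size. Lemma 4.1 gives

$$2e(m,1)\ge sE_D(|x|;1)-o(1/m)=\frac{\beta\rho^4+o(1)}{m}.$$

Let $\rho\to1$. ∎

Thus adaptivity and randomization do not even improve the leading constant, which is reached by priors clustered at $1/2$.

Equally spaced priors $\pi_i=i/(m+1)$ are strictly worse. For them, the same proof applies with $\Omega$ in place of $m+1$, and

$$\frac\Omega m\to\frac12\int_{-1}^1\sqrt{1-\rho^2a^2}\,da.$$

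This tends to $0.7853\ldots$ as $\rho\to1$. So any post-processing of that grid has error at least $(1.27-o(1))\,\beta/(2m)$.

## 5. Application: which $f$-divergences need few priors

We return to general divergences, under the common assumption of a bounded likelihood ratio. Fix $T>1$ and put $\rho=(T-1)/(T+1)$. The condition $1/T\le dP/dQ\le T$ says that $\mu$ is supported in $[-\rho,\rho]$. Let $e_f(m)$ be the infimum error of $(m,1)$-procedures for $\mathbb I_f(P,Q)$ on this class.

**Theorem 5.1** (Priors and polynomial degree). *There are constants $C,c>0$, depending only on $T$, with the following property. For every convex $f:(0,\infty)\to\mathbb R$, with $F$ given by (1), and all $m\ge1$ and $D\ge Cm$,*

$$\tfrac12E_D(F;\rho)-e^{-cD}\max_{[-\rho,\rho]}|F|\;\le\; e_f(m)\;\le\; E_{m+1}(F;\rho).$$

*Proof.* The upper bound is Thm. 2.1. For the lower bound, let $\nu$ be half a dual measure of degree $D$ for $F$ on $[-\rho,\rho]$. By (5) and parts (a) and (b) of Lemma 4.5, condition (6) holds with $\varepsilon=e^{C'm-\tau_0D}$, where $C'$ depends only on $T$. The grid has $N=O_T(m^2)$ points. For $D\ge Cm$ with $C$ large enough, $5N^3\varepsilon^{1/4}\le e^{-\tau_0D/8}$. Now apply Lemma 4.1. ∎

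Take $D=\lceil Cm\rceil$. Since $E_D$ is nonincreasing in $D$, the theorem shows that $e_f(m)$ decays geometrically exactly when $E_D(F;\rho)$ does. The characterization of analytic functions in Sec. 3 then gives the following.

**Corollary 5.2.** *The error $e_f(m)$ is $O(e^{-\gamma m})$ for some $\gamma>0$ if and only if the restriction of $f$ to $[1/T,T]$ extends analytically to a neighborhood of that interval.*

For example, take $T=2$. The KL, Jeffreys, squared Hellinger and $\chi^2$ divergences can be recovered within $\varepsilon$ from the 1-NN errors at $O(\log(1/\varepsilon))$ priors. By Thm. 4.4, the variational divergence needs $\Theta(1/\varepsilon)$ priors on the same class.

## 6. Conclusions

For bounded likelihood ratios, varying the prior of the 1-NN rule gives geometric convergence exactly for the analytic $f$-divergences. For the Bayes error, $m$ error rates with at most $k$ neighbors give accuracy of order $1/\sqrt{m(m+k)}$, and no choice of priors or post-processing improves this order.

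These results concern two classes, majority votes and exact asymptotic error rates. The upper bounds may use large coefficients, so they do not give sample complexity guarantees. We have determined the leading constant only for $k=1$.
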